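# Minimum Residual Bounds from the Spectrum and the Singular Values of a Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad's Chebyshev bound for minimum residual methods assumes that the spectrum of $A$ lies in an ellipse, and leaves the effect of nonnormality inside a vector sequence of unknown growth. For ellipses that exclude the origin, we replace this sequence at step $m$ by a function of the $m$ largest singular values of $E$. Here $A=D+E$ is any splitting in which the field of values of $D$ lies in the ellipse, for example the Schur splitting. For a nondegenerate ellipse and a fixed bound on a Schatten $p$-norm of $E$, $1<p<\infty$, we determine the exponent of the worst-case loss from nonnormality, with its leading constant. For a positive interval we determine its order. In both cases the worst case of the Chebyshev bound is larger by a factor exponential in a power of $m$.

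## 1 Introduction

Minimum residual (Min-Res) methods such as GMRES solve $Ax=b$ by minimizing the residual norm over Krylov subspaces. Their convergence is usually predicted from a set $K$ that contains the eigenvalues. When $0\notin K$, this set has an asymptotic convergence factor $\gamma<1$. However, eigenvalues alone do not control the residuals [6], and the difficulty is to say how much larger than $\gamma^m$ the ratio $\|r_m\|/\|r_0\|$ can be.

The classical answer involves the condition number of the eigenvector matrix, which may be enormous or infinite. Saad [15, Theorem 3.2] removed it. Let $K$ be an ellipse with center $c$, focal distance $d$ and major semi-axis $a$, and put $\hat A=(cI-A)/d$. His inequality can be written

$$
\|r_m\|\le\left(\frac{\|T_m(\hat A)r_0\|^2+\|T_{m-1}(\hat A)r_0\|^2}{T_m^2(c/d)+T_{m-1}^2(c/d)}\right)^{1/2}, \tag{1}
$$

where $T_m$ is the Chebyshev polynomial. We take $c>a\ge d>0$ whenever we refer to (1). This bound has two drawbacks. The theorem gives the asymptotic growth of the numerator but no bound at a given step. In addition, the polynomial is selected from $K$ alone, whereas the Min-Res polynomial adapts to $A$.

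Several other approaches are available; see [5] for a comparison that includes pseudospectra. If $K$ is convex and contains the field of values $W(A)$, Beckermann [1] showed that $\|r_m\|\le(2+\gamma)\gamma^m\|r_0\|$. The proofs of Crouzeix's conjecture [9, 10] give a related bound with constant 2, see [4]. But one $2\times2$ Jordan block can enlarge $W(A)$ enough to spoil the factor $\gamma$, or to capture the origin.

Closest to this paper are the results for splittings $A=D+E$. Moret [11] used the singular values of $E$ when $D$ is a multiple of the identity. Blechta [3] proved, for invertible $A$ and $D$,

$$
\|r_m\|\le\|r_0\|\prod_{j=1}^m\big(M_D+(1+M_D)\|A^{-1}\|\sigma_j(E)\big),\qquad M_D=\min_\lambda\|I-\lambda D\|.
$$

This needs no spectral hypothesis, but the one-step factor $M_D$ can be much closer to one than $\gamma$. Nevanlinna and Hyvönen [8, 12, 13] studied compact and low-rank perturbations through the value distribution of the resolvent.

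In this paper we keep the hypothesis of (1) and the factor $\gamma$. Assume that $K$ is convex with analytic boundary, contains the spectrum of $A$, and excludes the origin. For every splitting $A=D+E$ with $W(D)\subset K$ we prove

$$
\|r_m\|\le C\gamma^m\exp\Big(\sum_{j=1}^m w_j\,\sigma_j(E)+C\sum_{j=1}^m\sigma_j(E)^2\Big)\|r_0\|. \tag{2}
$$

The constant $C$ depends only on $K$. The weights $w_j$ are averages of the decreasing rearrangement of an explicit function $w$ on the boundary of $K$. The Schur form always supplies such a splitting, so (2) needs no further assumption on $A$.

We also construct matching examples. Fix a bound $\nu>0$ on the Schatten $p$-norm of $E$, and let $1/p+1/p'=1$. The table gives the logarithm of the worst-case factor multiplying $\gamma^m\|r_0\|$ as $m\to\infty$, over matrices of all orders.

| $K$ | Min-Res residual | Right side of (1) |
|---|---|---|
| ellipse with $a>d$; $1<p<\infty$ | $(1+o(1))\,\nu\,\Vert w\Vert_{p'}\,m^{1-1/p}$ | at least of order $m^{p/(p+1)}$ |
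| positive interval; $1\le p<\infty$ | exactly of order $m^{(2p-1)/(2p+1)}$ | at least of order $m^{2p/(2p+1)}$ |

To our knowledge, the weights in (2) and these worst cases have not been determined before. The comparison with (1) concerns worst cases; for a particular $A$ and $r_0$, inequality (1) can be the smaller bound.

## 2 Basic residual bounds

We begin with notation. Matrices are complex. The residual $r_m$ minimizes $\|P(A)r_0\|$ over polynomials of degree at most $m$ with $P(0)=1$. Hence

$$
r_m\perp A^jr_0\quad(1\le j\le m),\qquad r_m^Hr_0=\|r_m\|^2. \tag{3}
$$

Throughout, $m\ge1$, and $K$ is a compact convex set which has more than one point, contains the spectrum of $A$, and excludes the origin. We write $\operatorname{dist}(z)$ for the distance from $z$ to $K$.

Let $\Omega$ be the complement of $K$ in the Riemann sphere, and let $\Psi$ map $|\zeta|>1$ conformally onto $\Omega$ with $\Psi(\infty)=\infty$. The Green functions of $\Omega$ with poles at $\infty$ and at $0$ are $g=\log|\Psi^{-1}|$ and $G$. Green functions are always extended by zero outside their domains. The convergence factor is

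$$
\gamma=e^{-g(0)}=e^{-G(\infty)}.
$$

We use standard potential theory [14], including the Bernstein–Walsh inequality $|P(z)|\le e^{mg(z)}\|P\|_K$ for $\deg P\le m$, where $\|P\|_K=\max_K|P|$.

A *$K$-splitting* is a decomposition $A=D+E$ with $W(D)\subset K$. The singular values of $E$ are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. The diagonal and strictly triangular parts of a Schur form give one $K$-splitting.

### 2.1 Use of a rank-one perturbation

The first step is to show that a large residual forces a rank-one perturbation of $A$ to have eigenvalues outside $K$. Assume $r_m\ne0$, fix $\eta>0$, and put

$$
s=\frac{\|r_m\|}{\|r_0\|},\qquad q_0=\frac{r_0}{\|r_0\|},\qquad q_m=\frac{r_m}{\|r_m\|}.
$$

Let $\mu_j(\theta)$ be the eigenvalues of $A+\eta e^{i\theta}Aq_0q_m^H$. For a nonnegative function $V$, taken to be zero on $K$, write

$$
\langle V\rangle=\frac1{2\pi}\int_0^{2\pi}\sum_jV(\mu_j(\theta))\,d\theta .
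$$

The averaging over $\theta$ below is the device behind Cartan's identity in value distribution theory.

**Lemma 2.1.** *Let $u\ge0$ be bounded and harmonic in $\Omega$.*

*(i) If $\eta\le1$, then*
$$\log(\eta s)\le-m\big(g(0)-u(\infty)\big)+\langle(G-u)_+\rangle .$$

*(ii) If $u(0)<g(0)$ and $\beta=\coth\frac{g(0)-u(0)}2$, then*
$$\log(\eta s)\le-m\big(g(0)-u(0)\big)+\beta\langle(g-u)_+\rangle .$$

*(iii) If in (ii) also $\inf u>0$, then the Green function $G_u$ of $\{g>u\}$ with pole at $0$ satisfies $\langle G_u\rangle\le\beta\langle(g-u)_+\rangle$.*

**Proof.** By adding a small constant to $u$ and passing to the limit, we may assume $\inf u>0$. The function

$$
F(z)=\eta\,q_m^H(zI-A)^{-1}Aq_0
$$

is analytic in $\Omega$. By (3), it vanishes to order at least $m+1$ at infinity, and $F(0)=-\eta s$. Moreover,

$$
1-e^{i\theta}F(z)=\frac{\det(zI-A-\eta e^{i\theta}Aq_0q_m^H)}{\det(zI-A)},
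$$

so the zeros of $1-e^{i\theta}F$ in $\Omega$ are the $\mu_j(\theta)$ outside $K$.

Let $\mathcal O$ be a simply connected domain with closure in $\Omega$. Let $V_z$ and $\omega_z$ be its Green function and harmonic measure for the point $z\in\mathcal O$. Apply the Poisson–Jensen formula to $1-e^{i\theta}F$ and average over $\theta$. Since the mean of $\log|1-e^{i\theta}F|$ is $\log^+|F|$, we get

$$
\int\log^+|F|\,d\omega_z=\log^+|F(z)|+\langle V_z\rangle . \tag{4}
$$

If $0\in\mathcal O$, the same formula applied to $F$ gives

$$
\log(\eta s)\le-mV_0(\infty)+\int\log^+|F|\,d\omega_0 . \tag{5}
$$

By the maximum and minimum principles, $\{G>u\}$ and $\{g>u\}$ are simply connected domains. Their closures lie in $\Omega$.

For (i), take $\mathcal O=\{G>u\}$, for which $V_0=(G-u)_+$. Combine (5) with (4) at $z=0$, noting that $|F(0)|\le1$.

For (ii) and (iii), take $\mathcal O=\{g>u\}$. Then $V_\infty=(g-u)_+$, and $V_0(\infty)=g(0)-u(0)$ by symmetry. Harnack's inequality gives $\omega_0\le\beta\omega_\infty$. Hence, by (4) at $z=\infty$,

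$$
\int\log^+|F|\,d\omega_0\le\beta\langle(g-u)_+\rangle .
$$

Now (5) gives (ii), and (4) at $z=0$ gives (iii). ∎

### 2.2 Location of the perturbed eigenvalues

Given a $K$-splitting, put $\sigma_1'=\sigma_1+\eta\|Aq_0\|$ and $\sigma_j'=\sigma_j$ for $j\ge2$. The next lemma is a form of an inequality of Hansmann [7].

**Lemma 2.2.** *If $\phi$ is convex and nondecreasing on $[0,\infty)$ with $\phi(0)=0$, then $\langle\phi(\operatorname{dist})\rangle\le\sum_j\phi(\sigma_j')$.*

**Proof.** Fix $\theta$, let $R=\eta e^{i\theta}Aq_0q_m^H$, and let $v_j$ be Schur vectors of $A+R$. Since $v_j^HDv_j\in K$, we have $\operatorname{dist}(\mu_j)\le|v_j^H(E+R)v_j|$. A sum of $k$ of these numbers is at most the sum of the $k$ largest singular values of $E+R$, hence at most $\sigma_1'+\dots+\sigma_k'$. This weak majorization implies the result [2, Chapter II]. ∎

Let $f\ge0$ be bounded and measurable on the unit circle. Denote by $\tilde f$ its Poisson integral in $|\zeta|>1$, regarded through $\Psi$ as a function on $\Omega$. Let $f^*$ be its nonincreasing rearrangement on $(0,1)$ with respect to $d\theta/2\pi$, and define

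$$
f_j=m\int_{(j-1)/m}^{j/m}f^*(t)\,dt,\qquad j=1,\dots,m. \tag{6}
$$

The following lemma selects the harmonic function to be used in Lemma 2.1.

**Lemma 2.3.** *There is a bounded harmonic function $u\ge0$ on $\Omega$ such that*

$$
m\,u(\infty)+\big\langle(\operatorname{dist}\cdot\tilde f-u)_+\big\rangle\le\sum_{j=1}^mf_j\sigma_j' .
$$

**Proof.** For $0\le\tau<\operatorname{ess\,sup}f$, let $\ell_\tau>0$ be the normalized measure of $\{f>\tau\}$. Let $h_\tau$ be the Poisson integral of the indicator of this set. Then $0\le h_\tau\le1$, $h_\tau(\infty)=\ell_\tau$, and $\tilde f=\int h_\tau\,d\tau$. Put

$$
c_\tau=\sigma'_{\lceil m\ell_\tau\rceil},\qquad u=\int c_\tau h_\tau\,d\tau .
$$

We have $(\operatorname{dist}\cdot\tilde f-u)_+\le\int(\operatorname{dist}-c_\tau)_+\,d\tau$. By Lemma 2.2, the left side of the claim is at most

$$
\int\Big[m\ell_\tau c_\tau+\sum_j(\sigma_j'-c_\tau)_+\Big]d\tau
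=\int\!\!\int_0^{m\ell_\tau}\sigma'_{\lceil t\rceil}\,dt\,d\tau
=\int_0^m\sigma'_{\lceil t\rceil}f^*(t/m)\,dt .
$$

The last integral is $\sum_jf_j\sigma_j'$. ∎

## 3 Bounds derived from singular values

In this section $A=D+E$ is any $K$-splitting, and $C$ denotes constants that depend only on $K$. When $\eta=1$ we will use

$$
\sigma_1'\le\sigma_1+\|A\|\le2\sigma_1+C, \tag{7}
$$

which holds because $\|D\|\le2\max_K|z|$.

### 3.1 Ellipses and other convex regions

The choice of a constant $u$ gives an inequality with explicit constants.

**Proposition 3.1.** *Let $K$ be an ellipse with minor semi-axis $a_->0$. Let $t\ge0$ be such that $\gamma_t=\gamma e^{t/a_-}<1$, and put $\beta=(1+\gamma_t)/(1-\gamma_t)$. Then*

$$
\|r_m\|\le\frac{e\beta}{a_-}\,\gamma_t^{\,m}\exp\Big(\frac{\beta}{a_-}\sum_j(\sigma_j-t)_+\Big)\|Ar_0\| .
$$

**Proof.** For the ellipse, $|\Psi'|\ge a_-$, so $g\le\operatorname{dist}/a_-$. Lemma 2.1(ii) with $u=t/a_-$ and Lemma 2.2 give

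$$
\log(\eta s)\le m\log\gamma_t+\frac\beta{a_-}\Big(\eta\|Aq_0\|+\sum_j(\sigma_j-t)_+\Big).
$$

Take $\eta=a_-/(\beta\|Aq_0\|)$. ∎

Harnack's inequality treats all parts of the boundary as equally harmful. To distinguish among them, assume that the boundary of $K$ is an analytic Jordan curve and define

$$
w(\theta)=|\nabla G(\Psi(e^{i\theta}))|
=\frac{1-\gamma^2}{\big(1-2\gamma\cos(\theta-\theta_0)+\gamma^2\big)\,|\Psi'(e^{i\theta})|},
$$

where $\theta_0=\arg\Psi^{-1}(0)$. This function is positive and analytic. For an ellipse, with $\theta$ measured from the major axis, $|\Psi'(e^{i\theta})|^2=a^2\sin^2\theta+a_-^2\cos^2\theta$. The weights $w_1\ge\dots\ge w_m$ are defined from $w$ by (6), and so depend on $m$. We can now state the main result.

**Theorem 3.1.** *Let $K$ be convex with analytic boundary, contain the spectrum of $A$, and exclude the origin. For every $K$-splitting, every $r_0$ and every $m\ge1$,*

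$$
\|r_m\|\le C\gamma^m\exp\Big(\sum_{j=1}^mw_j\sigma_j+C\sum_{j=1}^m\sigma_j^2\Big)\|r_0\| .
$$

**Proof.** Take $\eta=1$. Let $G_1$ be the Green function of $\{g>g(0)/2\}$ with pole at $0$. There is $t_0>0$, depending only on $K$, such that $(g-g(0)/2)_+\le C(\operatorname{dist}^2-t_0^2)_+$. Lemma 2.1(iii) then gives

$$
\langle G_1\rangle\le C\langle(\operatorname{dist}^2-t_0^2)_+\rangle . \tag{8}
$$

Next we claim that, at all finite points of $\Omega$,

$$
G\le G_1+\operatorname{dist}\cdot\tilde w+C_1\operatorname{dist}^2 \tag{9}
$$

with $C_1$ depending only on $K$. Near $K$, let $\Psi(e^{i\theta})$ be the boundary point closest to $z$. Then

$$
G(z)=w(\theta)\operatorname{dist}(z)+O(\operatorname{dist}(z)^2),\qquad
\tilde w(z)=w(\theta)+O(\operatorname{dist}(z)).
$$

Away from $K$, the function $G-G_1$ is bounded and $\operatorname{dist}$ is bounded below. This proves (9).

If $\sigma_m>t_0$, the theorem follows from $\|r_m\|\le\|r_0\|$, because then $\gamma^{-m}\le\exp(C\sum_{j\le m}\sigma_j^2)$. Assume therefore that $\sigma_m\le t_0$. Let $u$ be given by Lemma 2.3 for $f=w$, and put $U=u+C_1\sigma_m^2$. By (9),

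$$
(G-U)_+\le G_1+(\operatorname{dist}\cdot\tilde w-u)_++C_1(\operatorname{dist}^2-\sigma_m^2)_+ .
$$

Insert this in Lemma 2.1(i), and use (8) and Lemma 2.3:

$$
\log s\le m\log\gamma+\sum_{j=1}^mw_j\sigma_j'+C_1m\sigma_m^2+C\langle(\operatorname{dist}^2-\sigma_m^2)_+\rangle .
$$

By Lemma 2.2, the last average is at most $\sum_{j\le m}(\sigma_j')^2$. By (7), replacing $\sigma_1'$ with $\sigma_1$ costs at most $C(1+\sigma_1^2)$. ∎

The order of $A$ does not appear, and neither do the singular values beyond the $m$th. As an illustration, the first test matrices in [15] are triangular of order $n$, with all entries above the diagonal equal to a constant $-\alpha$, $\alpha>0$. The nonzero singular values of their strictly triangular part are

$$
\sigma_j=\frac{\alpha}{2\sin\frac{(2j-1)\pi}{4n-2}}\le\frac{n\alpha}{j}.
$$

For any nondegenerate ellipse that contains the diagonal entries and excludes the origin, the factor multiplying $\gamma^m$ is therefore at most $Ce^{C(n\alpha)^2}m^{n\alpha\max w}$. This is polynomial in $m$, however ill-conditioned the eigenvectors are.

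### 3.2 Real spectra

When the ellipse degenerates to an interval, $w$ is unbounded at the endpoints and must be truncated.

**Theorem 3.2.** *Let $K=[c-d,c+d]$, with $c>d>0$, contain the spectrum of $A$. For every $K$-splitting and all integers $1\le k\le m$,*

$$
\|r_m\|\le\gamma^m\exp\Big(C\Big[\frac{k^2}m+\frac mk+m\sum_{j=1}^m\frac{\sigma_j}{j+k}\Big]\Big)\|r_0\| .
$$

**Proof.** Take $\eta=1$ and $\delta=k/m$. Write a point of $\Omega$ as $z=c+d\cosh(\tau+i\theta)$, so that $g(z)=\tau>0$.

The imaginary part of $z$ gives $\operatorname{dist}(z)\ge d\tau|\sin\theta|$. The sum of the distances from $z$ to the endpoints is $2d\cosh\tau$, which gives $\operatorname{dist}(z)\ge d\tau^2/2$. Hence

$$
g(z)\le\frac{3\operatorname{dist}(z)}{d\rho},\qquad\rho=|\sin\theta|+\tau .
$$

Define

$$
f(\theta)=\frac{12}{d(\delta+|\sin\theta|)},\qquad f_0(\theta)=2\delta\,\mathbf 1_{\{|\sin\theta|\le\delta\}} .
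$$

The arc $|\theta'-\theta|\le\tau$ has harmonic measure at least $1/2$ at $e^{\tau+i\theta}$, and $|\sin\theta'|\le\rho$ on this arc. If $\rho\ge\delta$, it follows that $\tilde f(z)\ge3/(d\rho)$. If $\rho<\delta$, it follows that $\tilde f_0(z)\ge\delta\ge g(z)$. In both cases,

$$
g\le\operatorname{dist}\cdot\tilde f+\tilde f_0 .
$$

We have $\tilde f_0(\infty)\le2\delta^2$ and $f^*(t)\le12/(d(\delta+t))$, so $f_j\le24m/(d(j+k))$ for $1\le j\le m$. Let $u$ be given by Lemma 2.3 and put $U=u+\tilde f_0$. If $X$ denotes the bracket in the theorem, then (7) gives

$$
mU(\infty)+\langle(g-U)_+\rangle\le CX .
$$

By Harnack's inequality, $mU(0)\le CX$ as well. If $U(0)\le g(0)/2$, Lemma 2.1(ii) proves the theorem. Otherwise $mg(0)\le CX$, and the theorem follows from $\|r_m\|\le\|r_0\|$. ∎

## 4 Examples

We now show that these bounds are attained, in the sense stated in the introduction, and compare them with (1).

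Let $\Phi$ be a norm on finitely supported sequences that is invariant under permutations and sign changes. Write $\Phi(E)$ for its value on the singular values of $E$, and $\Phi_m$ for its value on $m$ ones. Fix $\nu>0$. Let $\mathcal R_m$ be the supremum of $\|r_m\|/\|r_0\|$ over all $r_0\neq0$ and all matrices, of any order, that have their spectrum in $K$ and a $K$-splitting with $\Phi(E)\le\nu$.

Let $D_0$ be the diagonal matrix of $m+1$ Fekete points of $K$, and let $\mathbf 1$ be the vector of ones. The Lagrange polynomials for these points are bounded by one on $K$. Therefore

$$
\|P\|_K\le\sqrt{m+1}\,\|P(D_0)\mathbf 1\|\qquad(\deg P\le m). \tag{10}
$$

### 4.1 Toeplitz blocks

**Theorem 4.1.** *Let $K$ be convex with analytic boundary and $0\notin K$. Assume that $\Phi_m\to\infty$ and $\Phi_m=o(m/\log m)$. Define*

$$
\Sigma_m=\max\Big\{\sum_{j=1}^mw_j\sigma_j:\ \Phi(\sigma_1,\dots,\sigma_m)\le\nu\Big\}.
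$$

*Then, as $m\to\infty$,*

$$
\mathcal R_m=\gamma^m\exp\big((1+o(1))\Sigma_m\big),
$$

*and this remains true if $D$ is required to be normal. In particular, for the Schatten $p$-norm with $1<p<\infty$,*

$$
\log\frac{\mathcal R_m}{\gamma^m}\sim\nu\,m^{1-1/p}\Big(\frac1{2\pi}\int_0^{2\pi}w^{p'}d\theta\Big)^{1/p'}.
$$

The examples are Toeplitz matrices conjugated by exponential weights, a device familiar from Schmidt and Spitzer [16]. Each block keeps its eigenvalues in $K$, but forces the residual polynomial to be small slightly outside one boundary arc.

**Proof.** *Upper bound.* If $\Phi(\sigma)\le\nu$, then $\sigma_j\le\nu/\Phi_j$ and, by averaging, $\sum_{j\le m}\sigma_j\le\nu m/\Phi_m$. Since $w$ is bounded above and below, $\Sigma_m$ is of exact order $m/\Phi_m$. Hence $\log m=o(\Sigma_m)$.

Splitting the sum at a large fixed index shows that $\sum_{j\le m}\sigma_j^2=o(\Sigma_m)$, uniformly over the class. Theorem 3.1 now gives the upper bound. For Schatten norms, $\Sigma_m=\nu(\sum_j w_j^{p'})^{1/p'}$, which has the stated asymptotics.

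For the lower bound we choose, in this order, a small $\epsilon>0$ and large numbers $\kappa$, $L$, $m$, $M$. Constants may now depend on $\epsilon$ and, except for $C_\epsilon$, on $L$.

*Step 1: the symbols.* Let

$$
\vartheta(\phi)=\int_{\pi/2}^\phi\tanh(\kappa\sin t)\,dt .
$$

This function is $2\pi$-periodic. For large $\kappa$, it maps a compact interval $I\subset(0,\pi)$ onto $(1-\epsilon)[-\pi/2,\pi/2]$, with $\vartheta'>1-\epsilon$ on $I$.

Choose $y_0>0$ with $\kappa\sinh y_0\le\pi/4$. For $|Y|\le\pi/4$, the number $\tanh(X+iY)$ has modulus at most one, and its real part has the sign of $X$. So $\vartheta$ is analytic for $|\operatorname{Im}\phi|\le y_0$. For real $\phi$ and $|y|\le y_0$,

$$
|\operatorname{Im}\vartheta(\phi+iy)|\le|y|,\qquad
\operatorname{Im}\vartheta(\phi+iy)\le0\ \text{ if }y\ge0\text{ and }\sin\phi\le0. \tag{11}
$$

Put $\chi(\xi)=\Psi(e^{-i\xi})$, and regard $w$ as a function of real $\xi=-\theta$. The map $\chi$ extends analytically to a strip below the real axis, and maps this strip into $K$. Above the axis, $g(\chi(\xi))=\operatorname{Im}\xi$.

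Divide a period into $L$ equal intervals $I_l$ with midpoints $\xi_l$. Number them so that $w^{(l)}=\min_{I_l}w$ is nonincreasing. Put $h=2/L$ and

$$
\psi_l(\phi)=\chi(\xi_l+h\vartheta(\phi))=\sum_k\psi_{l,k}e^{-ik\phi}.
$$

Let $a_l$ be the maximum of $|\chi'|$ on the disk $|\xi-\xi_l|\le h(\pi/2+y_0)$. Take $L$ so large that $\chi$ is analytic on these disks, and that $|\chi'|$ on each disk and $w$ on each $I_l$ vary by a factor of at most $1+\epsilon$. Cauchy's estimate gives

$$
|\psi_{l,k}|\le C_\epsilon h\,e^{-y_0|k|}\qquad(k\ne0). \tag{12}
$$

*Step 2: the matrix.* Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ attain $\Sigma_m$, and put

$$
\delta_l=\frac Lm\int_{(l-1)m/L}^{lm/L}\sigma_{\lceil t\rceil}\,dt,\qquad
y_l=\frac{(1-3\epsilon)\delta_l}{h\,a_l},\qquad N=\lceil(1+\epsilon)mh\rceil .
$$

Since $\delta_l\le L\nu/\Phi_m$, we have $y_l\to0$ as $m\to\infty$. With $\Theta_k=\min(\max(k,0),N)$, define

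$$
(B_l)_{jk}=\psi_{l,j-k}\,e^{y_l(\Theta_j-\Theta_k)},\qquad-M\le j,k\le M .
$$

This matrix is similar to a Toeplitz matrix whose symbol $\psi_l$ takes values in $K$. By convexity, the field of values of that Toeplitz matrix lies in $K$, so the spectrum of $B_l$ does too. We take

$$
A=D_0\oplus B_1\oplus\dots\oplus B_L,\qquad r_0=(\mathbf 1,e_0,\dots,e_0),
$$

where $e_0$ is the unit vector of index $0$.

*Step 3: the splitting.* On the index sets $[-M,-1]$, $[0,N]$ and $[N+1,M]$, the diagonal blocks of $B_l$ are Toeplitz, with symbols $\psi_l$, $\psi_l(\cdot+iy_l)$ and $\psi_l$. Let $Z_l$ be the direct sum of the three circulants of the same orders whose eigenvalues are the equispaced samples of these symbols.

The coefficient $\psi_{l,k}$ occurs in at most $2|k|$ entries that couple different blocks, and in at most $3|k|$ wrap-around entries. So the moduli of the entries of $B_l-Z_l$ sum to at most $5\sum_k|k|\,|\psi_{l,k}|e^{y_l|k|}$. By (12), the trace norm of $B_l-Z_l$ is at most $C_\epsilon/L$ for large $m$.

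Thus the singular values of $E''=0\oplus\bigoplus_l(B_l-Z_l)$ are weakly majorized by $L$ copies of $C_\epsilon/L$. Ky Fan's dominance theorem [2, Chapter IV] gives

$$
\Phi(E'')\le C_\epsilon\Phi_L/L\le\epsilon\nu,
$$

provided $L$ was taken large enough.

The matrix $Z_l$ is normal. By (11), for large $m$ at most $(N+1)/2+1\le(1+2\epsilon)m/L$ of its eigenvalues lie outside $K$. Each is within $a_lhy_l=(1-3\epsilon)\delta_l$ of $K$.

Move these eigenvalues to the nearest points of $K$. This gives $A=D+E'+E''$, where $D$ is normal with spectrum in $K$. Let $\delta(t)$ equal $\delta_l$ on $((l-1)m/L,lm/L]$ and zero for $t>m$. The sum of the $k$ largest singular values of $E'$ is at most

$$
(1-3\epsilon)\int_0^k\delta\Big(\frac t{1+2\epsilon}\Big)dt\le(1-\epsilon)\int_0^k\delta(t)\,dt\le(1-\epsilon)\sum_{j\le\min(k,m)}\sigma_j .
$$

Hence $\Phi(E')\le(1-\epsilon)\nu$, and $A$ belongs to the class that defines $\mathcal R_m$.

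*Step 4: where the residual polynomial is small.* Let $\deg P\le m$, $P(0)=1$, and $\Delta=\sqrt{m+1}\,\|P(A)r_0\|$. By (10), $\|P\|_K\le\Delta$. Write $P(\psi_l(\phi))=\sum_kP_ke^{-ik\phi}$.

As $M\to\infty$, the Toeplitz matrices converge strongly to the Laurent operator with symbol $\psi_l$. So for $0\le k\le N$, the $k$th entry of $P(B_l)e_0$ tends to $e^{ky_l}P_k$. The convergence is uniform over $\|P\|_K\le1$, because the polynomials form a finite-dimensional space. For large $M$, independent of $P$, we obtain

$$
e^{ky_l}|P_k|\le2\Delta\qquad(0\le k\le N).
$$

Also $|P_k|\le\Delta$ for all $k$. By (11) and the Bernstein–Walsh inequality, $|P\circ\psi_l|\le\Delta e^{mhy_0}$ on the lines $\operatorname{Im}\phi=\pm y_0$. Therefore

$$
|P_k|\le\Delta e^{(mh-|k|)y_0}\le\Delta e^{-|k|y_0\epsilon/(1+\epsilon)}\qquad(|k|>N).
$$

Summing the series gives $|P(\psi_l(\phi+iy))|\le Cm\Delta$ for $0\le y\le y_l$ and large $m$.

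The inverse of $\vartheta$ is analytic near $\vartheta(I)$, and its derivative on $\vartheta(I)$ lies strictly between $0$ and $1/(1-\epsilon)$. Consequently, for large $m$, we have $|P\circ\chi|\le Cm\Delta$ on the rectangles

$$
|\operatorname{Re}\xi-\xi_l|\le(1-\epsilon)\pi/L,\qquad0\le\operatorname{Im}\xi\le(1-\epsilon)hy_l . \tag{13}
$$

*Step 5: the value at the origin.* Fix smooth periodic functions $0\le\varphi_l\le1$, supported in the bases of these rectangles, with mean at least $1-2\epsilon$ on $I_l$. Let $H$ be the bounded harmonic function on $\Omega$ with boundary values

$$
\varphi=(1-2\epsilon)\sum_lhy_l\varphi_l .
$$

Since $y_l\to0$, we have $H(\chi(\xi))\le\varphi(\operatorname{Re}\xi)+o(1)\operatorname{Im}\xi$, uniformly in the upper half-plane. For large $m$, every point of $\Omega$ with $g\le H$ is therefore the image of a point in one of the rectangles (13).

The function $\log|P|-m(g-H)$ is subharmonic in $\Omega$, including at infinity. It is at most $\log(Cm\Delta)$ on the boundary of $\{g>H\}$. This set contains the origin for large $m$, so the maximum principle gives

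$$
Cm\Delta\ge\gamma^me^{mH(0)} .
$$

Harmonic measure at the origin is $w|\chi'|\,d\xi/2\pi$, and $w^*(t)\le(1+\epsilon)w^{(l)}$ for $t>(l-1)/L$. Hence

$$
mH(0)\ge\frac{(1-2\epsilon)^2(1-3\epsilon)}{1+\epsilon}\cdot\frac mL\sum_l\delta_lw^{(l)}\ge(1-9\epsilon)\Sigma_m .
$$

Since $\|r_0\|^2=m+1+L$, we conclude that

$$
\mathcal R_m\ge C^{-1}m^{-2}\gamma^me^{(1-9\epsilon)\Sigma_m}.
$$

As $\log m=o(\Sigma_m)$ and $\epsilon$ is arbitrary, the proof is complete. ∎

### 4.2 Jordan blocks

From now on $\Phi$ is the Schatten $p$-norm, $1\le p<\infty$. Positive constants $C$, $c_1$, $c_2$ may depend on $K$, $p$ and $\nu$.

For $\lambda\in K$ and $t>0$, let $J=\lambda I+tS$, where $S$ is the lower shift of order $k+1$. Its Schur splitting has $\Phi(E)=tk^{1/p}$.

**Lemma 4.1.** *If $k\log2\ge m\max_{|z-\lambda|\le t}g(z)$ and $\deg P\le m$, then*

$$
|P(z)|\le2\|P(J)e_1\|+\|P\|_K\qquad(|z-\lambda|\le t/2).
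$$

**Proof.** The entries of $P(J)e_1$ are $t^jP^{(j)}(\lambda)/j!$ for $0\le j\le k$. So the first $k+1$ terms of the Taylor series at $\lambda$ contribute at most $2\|P(J)e_1\|$. By the inequalities of Cauchy and Bernstein–Walsh, the term of index $j>k$ is at most $2^{k-j}\|P\|_K$. ∎

Let $t_m(z)=T_m((c-z)/d)/T_m(c/d)$. The right side of (1) is at least $\|t_m(A)r_0\|/\sqrt2$. For nondegenerate ellipses, the next result applies to $t_m$ and to every other polynomial selected without knowledge of $A$.

**Proposition 4.1.** *Let $K$ be convex with analytic boundary and $0\notin K$. For large $m$ and every $P$ with $\deg P\le m$ and $P(0)=1$, there is a block $J$ with $\lambda\in\partial K$ and $\Phi(tS)\le\nu$ such that*

$$
\|P(J)e_1\|\ge\tfrac13\gamma^m\exp\big(c_1m^{p/(p+1)}\big).
$$

**Proof.** We have $g\le C\operatorname{dist}$, so Lemma 4.1 applies with $k=\lceil Cmt\rceil$. Take $t=c_2m^{-1/(p+1)}$, with $c_2$ so small that $tk^{1/p}\le\nu$.

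Let $\Delta=\max_{\lambda\in\partial K}\|P(J)e_1\|$. Then $\|P\|_K\le\Delta$, and so $|P|\le3\Delta$ within distance $t/2$ of $K$. This neighborhood contains $\{g\le t/C\}$. The Bernstein–Walsh inequality for the latter set gives $1\le3\Delta\,\gamma^{-m}e^{-mt/C}$. ∎

For real spectra, a single Jordan block at an endpoint gives both lower bounds.

**Theorem 4.2.** *Let $K=[c-d,c+d]$ with $c>d>0$, and let $1\le p<\infty$. For large $m$,*

$$
c_1m^{\frac{2p-1}{2p+1}}\le\log\frac{\mathcal R_m}{\gamma^m}\le Cm^{\frac{2p-1}{2p+1}} .
$$

*The lower bound holds for real triangular matrices with their Schur splitting. Over these same matrices, the supremum of the right side of (1) is at least $\gamma^m\exp(c_1m^{2p/(2p+1)})\|r_0\|$.*

**Proof.** Hölder's inequality gives $\sum_j\sigma_j/(j+k)\le Ck^{-1/p}$. The upper bound follows from Theorem 3.2 with $k=\lceil m^{2p/(2p+1)}\rceil$.

For the lower bounds, take $\lambda=c+d$. Since $g\le C\sqrt{\operatorname{dist}}$, Lemma 4.1 applies with $k=\lceil Cm\sqrt t\,\rceil$. Take $t=c_2m^{-2/(2p+1)}$, with $c_2$ so small that $tk^{1/p}\le\nu$.

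Let $A=D_0\oplus J$ and $r_0=(\mathbf 1,e_1)$. By (10) and Lemma 4.1, the Min-Res polynomial is bounded by $3\sqrt{m+1}\,\|r_m\|$ on $[c-d,\,c+d+t/2]$. An interval $[\alpha_1,\alpha_2]$ with $\alpha_1>0$ has convergence factor

$$
\frac{\sqrt{\alpha_2}-\sqrt{\alpha_1}}{\sqrt{\alpha_2}+\sqrt{\alpha_1}},
$$

so the factor of the longer interval is at least $\gamma e^{t/C}$. The Bernstein–Walsh inequality gives

$$
\frac{\|r_m\|}{\|r_0\|}\ge\frac{\gamma^me^{mt/C}}{3(m+2)},
$$

and $mt=c_2m^{(2p-1)/(2p+1)}$.

Finally, apply Lemma 4.1 to $t_m$ at $z=c+d+t/2$. Since $\|t_m\|_K\ge\gamma^m$,

$$
2\|t_m(J)e_1\|\ge\Big[T_m\Big(1+\frac t{2d}\Big)-1\Big]\gamma^m\ge\Big[\tfrac12e^{m\sqrt t/C}-1\Big]\gamma^m .
$$

Here $m\sqrt t=\sqrt{c_2}\,m^{2p/(2p+1)}$, which proves the last statement. ∎

## 5 Conclusion

When the spectrum lies in an ellipse that excludes the origin, the delay caused by nonnormality at step $m$ is bounded in terms of $m$ singular values. For a nondegenerate ellipse and the norms of Theorem 4.1, the resulting exponent is asymptotically exact. In the Schatten classes it is of smaller order than any polynomial fixed in advance can achieve. The gain comes from using the orthogonality of the residual instead of a trial polynomial.

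Two constants remain undetermined. For intervals we have found only the order of the exponent. For ellipses, the leading constant is optimal over all $K$-splittings, and we do not claim that it stays optimal when $E$ is required to be the triangular part of a Schur form.
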